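\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[all]{xy}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\mrank}{\operatorname{mrank}}
\newcommand{\arank}{\operatorname{arank}}
\newcommand{\srank}{\operatorname{srank}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\TM}{{\mathcal M}}
\title{Amortized tensor rank is uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
The amortized rank of a tensor $T$ is the limit of $\rank(T^{\oplus k})/k$. Strassen's direct sum conjecture, which Shitov refuted, predicted that it equals the rank of $T$. We show that, over every field, no algorithm computes the amortized rank, even up to a constant additive error, and no algorithm decides whether $\rank(T^{\oplus k})=k\rank T$ for all $k$. The proof extends the reduction from rank minimization to tensor rank to direct sums, and uses it to make the summands simulate a finite action of a free group.
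\end{abstract}
\maketitle

\section{Introduction}
Fix a field $\F$. Our tensors have order $3$, and the input of an algorithm always has its entries in the prime field of $\F$. Write $T^{\oplus k}$ for the direct sum of $k$ copies of $T$. Rank is subadditive, so we can define the {\em amortized rank}
$$
\arank T=\lim_{k\to\infty}\frac{\rank T^{\oplus k}}{k}=\inf_{k\geq 1}\frac{\rank T^{\oplus k}}{k}.
$$
It is the number of multiplications per input that a bilinear algorithm needs to evaluate $T$ on many independent inputs. This paper relates the problems below.

\subsection*{Order 3 Tensor Rank (3--TR)}
Determine $\rank T$ for a given tensor $T$.

\subsection*{Amortized Tensor Rank (ATR)}
Given $T$, find a rational number within $\frac13$ of $\arank T$.

\subsection*{Direct Sum Problem (DS)}
Given $T$, decide whether $\rank T^{\oplus k}=k\rank T$ for all $k$.

\subsection*{Tensor Rank Minimization (TRM)}
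An {\em instance} $P=(T,U,V,W)$ consists of a tensor $T\in A\otimes B\otimes C$ and subspaces $U\subseteq B\otimes C$, $V\subseteq A\otimes C$, $W\subseteq A\otimes B$. Its {\em completions} are the elements of
$$
T+A\otimes U+B\otimes V+C\otimes W,
$$
with the factors put back in their natural order. Find the least rank $\mrank P$ of a completion. For $\dim C=1$ and $U=V=0$ this is rank minimization over an affine space of matrices.

\subsection*{Amortized Rank Minimization (ARM)}
Given instances $P_1,\dots,P_t$ and positive integers $r_1,\dots,r_t$, decide whether $\mrank\bigoplus_i P_i^{\oplus k_i}\geq\sum_i k_ir_i$ for all $k_1,\dots,k_t\geq0$.

\subsection*{Subgroup Test (ST)}
Given a local condition on the points of an action of a free group and a rational number $\eta>0$, distinguish two cases: the condition holds at all points of some finite action, or it fails at a fraction at least $\eta$ of the points of every finite action. Details are in \S\ref{sec:test}.\\

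Derksen \cite{Derksen} proved that matrix rank minimization, low rank matrix completion and tensor rank all reduce to one another. Tensor rank is NP-hard \cite{Hastad}, and it is exactly as hard as solving polynomial equations over $\F$ \cite{SS,Shitov16}. In particular it is computable over $\C$, over $\R$ and over finite fields. Matrix rank is additive, so a block diagonal batch of matrix problems is no harder than its blocks. We ask what happens to a batch of tensor problems.

Strassen \cite{Strassen73} conjectured that tensor rank is additive too. This would make DS trivial, and ATR the same problem as 3--TR. The conjecture holds in many special cases \cite{JT,BPR}. It fails for border rank \cite{Schonhage}, and Shitov \cite{Shitov19} disproved the conjecture itself over infinite fields by a dimension count (see also \cite{BFPSS}). A counterexample leaves open whether the additive tensors can be characterized, and whether the cost of a large batch can be determined in some other way. We show that neither can be done effectively.

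\begin{theorem}\label{thm:main}
For every field $\F$ there is an algorithm which, given a Turing machine $\TM$, produces a tensor $T$ and the number $\rho=\rank T$ such that:
\begin{enumerate}
\item if $\TM$ does not halt, then $\rank T^{\oplus k}=k\rho$ for all $k$;
\item if $\TM$ halts, then $\arank T\leq\rho-1$.
\end{enumerate}
In particular, no algorithm solves DS or ATR.
\end{theorem}

The undecidability does not come from the arithmetic of $\F$, as it does for tensor rank over the ring ${\mathbb Z}$ \cite{Shitov16}. Over $\C$ or $\F_2$, each of the numbers $\rank T^{\oplus k}$ can be computed. Undecidability caused by an unbounded dimension is known for matroid representations \cite{KY}, but we know of no earlier result of this kind for tensor rank. Theorem~\ref{thm:main} says nothing about the asymptotic rank, which is defined by Kronecker powers (see \cite{CHNVZ}).

Along the way we obtain explicit counterexamples to Strassen's conjecture with a prescribed summand. Every $n\times n\times n$ tensor of rank more than $3n$ is a summand of a counterexample, and so is $3\times3$ matrix multiplication (Theorem~\ref{thm:catalyst} and Example~\ref{ex:mm}).

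The proof of Theorem~\ref{thm:main} uses two results from the literature. One is the undecidability of ST, proved by Bowen, Chapman, Lubotzky and Vidick in their refutation of the Aldous--Lyons conjecture \cite{BCLV,BCV}. The other is the splitting theorem of Lovitz and Petrov \cite{LP}. Both are stated where they are needed. The double arrows in the diagram are proved here.
$$
\xymatrix@C=4em{
\mbox{Halting}\ar[r]^-{\mbox{\small\cite{BCLV,BCV}}} & \mbox{ST}\ar@{=>}[r]^-{\mbox{\small\S\S\ref{sec:restriction}--\ref{sec:test}}} & \mbox{ARM}\ar@{=>}[r]^-{\mbox{\small\S\ref{sec:stable}, \S\ref{sec:final}}} & \mbox{DS, ATR}
}
$$
In \S\ref{sec:stable} we reduce TRM to 3--TR in a way that respects direct sums. In \S\ref{sec:restriction} we build instances that can compute part of another summand at no extra cost. In \S\ref{sec:matching} we show that a large direct sum has small rank only if almost all of its parts are paired off in this way. The pairing defines a graph on the summands, and in \S\ref{sec:test} we force this graph to come from an action that nearly passes a given test.

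\section{Reduction from {\bf TRM} to {\bf 3--TR}}\label{sec:stable}
Let $P=(T,U,V,W)$ be an instance on the spaces $A,B,C$, and let $Q$ be an instance on $A_Q,B_Q,C_Q$. We form $P\oplus Q$ by taking the direct sums of the tensors and of the corresponding subspaces. Clearly $\mrank(P\oplus Q)\leq\mrank P+\mrank Q$. A completion of $P\oplus Q$ may contain a term $M\otimes c$ with $M\in W$ and $c\in C_Q$, so the summands can interact. We regard a tensor as an instance with $U=V=W=0$.

The reduction has the same two steps as Derksen's reduction for matrices \cite[\S2 and \S4]{Derksen}. We first replace $W$ by a space spanned by rank $1$ matrices, and then adjoin these as new slices. Shitov \cite[Claim 5]{Shitov19} did this for tensors by cloning the coordinates. We use cloning too, with a different space of matrices. The point of this section is that the result holds in the presence of an arbitrary summand $Q$.

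We write $X(\xi)$ for the contraction of a tensor $X$ with a linear function $\xi$ on one of its factors. Functions on a direct summand are extended by zero. The first part of the next lemma is the classical substitution method.

\begin{lemma}\label{lem:subst}
Suppose that the first factor of the tensor $X$ is $A\oplus A'$, and that the slices $X(\xi)$, $\xi\in A^*$, span a space of dimension at least $d$.
\begin{enumerate}
\item There is a projection $\pi$ of $A\oplus A'$ onto $A'$ with $\rank X\geq d+\rank(\pi\otimes\id\otimes\id)X$.
\item If $X$ is a completion of $P\oplus Q$, and $A,A'$ are the first spaces of $P,Q$, then $\rank X\geq d+\mrank Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
A shortest decomposition of $X$ has $d$ terms whose first factors are independent modulo $A'$. Let $\pi$ kill these factors. This proves (1). For (2), apply $\pi$ and then the coordinate projections onto $B_Q$ and $C_Q$. Every term coming from $T,U,V$ or $W$ has a factor in $B$ or in $C$, so it disappears. What remains is a completion of $Q$.
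\end{proof}

Every hyperplane of $A\otimes B$ is spanned by rank $1$ matrices. Indeed, in suitable bases its equation is $M_{1,1}+\cdots+M_{r,r}=0$. It is then spanned by the matrix units that it contains and the matrices $(e_1+e_i)\otimes(e_1-e_i)$, $2\leq i\leq r$.

If $W=A\otimes B$, put $P'=P$. Otherwise let $W$ be defined by nonzero linear equations $\varphi_1,\dots,\varphi_e$, and put
$$
b=e\big(2+(\dim A)^2\dim B\big),\qquad \Gamma=\{1,\dots,b\}^e,\qquad A'=A^\Gamma,\qquad B'=B^\Gamma.
$$
Let $T',U',V'$ be the images of $T,U,V$ under the diagonal embeddings $A\to A'$ and $B\to B'$. An element $M\in A'\otimes B'$ consists of blocks $M_{s,t}\in A\otimes B$ with $s,t\in\Gamma$. Define
$$
W'=\{M\mid \varphi_l(M_{s,t})=0\mbox{ whenever $s$ and $t$ differ exactly in coordinate $l$}\}
$$
and $P'=(T',U',V',W')$. Each block is subject to at most one equation, so $W'$ is spanned by rank $1$ matrices.

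\begin{lemma}\label{lem:clone}
For every instance $Q$ we have $\mrank(P'\oplus Q)=\mrank(P\oplus Q)$.
\end{lemma}
\begin{proof}
The diagonal embeddings send completions of $P\oplus Q$ to completions of $P'\oplus Q$. This gives the inequality $\leq$.

Let $X$ be a completion of $P'\oplus Q$, and let $M\in W'\otimes(C\oplus C_Q)$ be the part that comes from $W'$. Suppose that $M_{s,s}\in W\otimes(C\oplus C_Q)$ for some $s$. Projecting $A'$ and $B'$ onto their coordinate $s$ turns $X$ into a completion of $P\oplus Q$, so $\rank X\geq\mrank(P\oplus Q)$.

Otherwise, for every $s$ there is an $l$ with $\varphi_l(M_{s,s})\neq0$. One value of $l$ serves for a fraction at least $1/e$ of $\Gamma$. So some line in direction $l$ contains a set $S$ of at least $b/e$ points with $h_s:=\varphi_l(M_{s,s})\neq0$. Consider the blocks $X_{s,t}\in A\otimes B\otimes(C\oplus C_Q)$ of $X$. The contributions of $T'$ and $U'$ do not depend on $t$, the contribution of $V'$ does not depend on $s$, and $Q$ contributes nothing. Hence there are vectors $f_s,g_t\in C\oplus C_Q$ with
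$$
\varphi_l(X_{s,t})=f_s+g_t+\delta_{s,t}h_s\qquad(s,t\in S).
$$
View this array as a matrix with one row for each $s$ and a group of columns for each $t$. Choose $s_0\neq t_0$ in $S$. Subtract row $s_0$ from the other rows, and group $t_0$ from the other groups. For $s,t\notin\{s_0,t_0\}$ we are left with $\delta_{s,t}h_s$. So the matrix has rank at least $|S|-2$.

Let $d$ be the dimension of the span of the slices $X(\xi)$, $\xi\in(A')^*$. The part of $X$ with first factor in $A'$ has its first factor in a subspace $A_0\subseteq A'$ of dimension $d$. The columns of our matrix lie in the span of the vectors $(\zeta(x_s))_{s\in S}$ with $x\in A_0$ and $\zeta\in A^*$. Therefore $d\dim A\geq|S|-2$, and so $d\geq\dim A\dim B\geq\rank T$. By Lemma~\ref{lem:subst}(2),
$$
\rank X\geq\rank T+\mrank Q\geq\mrank(P\oplus Q).\qedhere
$$
\end{proof}

\begin{theorem}\label{thm:stable}
From an instance $P$ one can compute a tensor $T_P$ and an integer $s_P$ such that
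$$
\mrank(T_P\oplus Q)=s_P+\mrank(P\oplus Q)
$$
for all instances $Q$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:clone} we may assume that $W$ has a basis $M_1,\dots,M_s$ of rank $1$ matrices. Enlarge $C$ by new basis vectors $e_1,\dots,e_s$ and put $P''=(T+\sum_iM_i\otimes e_i,U,V,0)$.

If $X$ is a completion of $P\oplus Q$ to which $W$ contributes $\sum_iM_i\otimes c_i$, then $X+\sum_iM_i\otimes(e_i-c_i)$ is a completion of $P''\oplus Q$ of rank at most $\rank X+s$. Conversely, in a completion of $P''\oplus Q$ the coefficient of $e_i$ is $M_i$ plus an element of $A_Q\otimes B_Q$. These $s$ slices are independent. Lemma~\ref{lem:subst}(1), applied to the third factor, gives a completion of $P\oplus Q$ whose rank is smaller by at least $s$. So $\mrank(P''\oplus Q)=s+\mrank(P\oplus Q)$.

We have eliminated $W$, and if $U$ or $V$ was zero then it still is. Repeat the construction with the factors permuted to eliminate $V$ and then $U$.
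\end{proof}

\begin{example}
Let $W$ be spanned by the $2\times2$ identity matrix, as in \cite[Example 2]{Derksen}. Its equations are $M_{1,2}$, $M_{2,1}$ and $M_{1,1}-M_{2,2}$. So $e=3$, $b=30$, and $W'$ consists of matrices of size $54000$. Our reductions are effective, but far from efficient.
\end{example}

\section{Reduction from tensor restriction to {\bf TRM}}\label{sec:restriction}
A {\em restriction problem} is a pair of tensors
$$
T\in A\otimes B\otimes(C\oplus\hat C),\qquad
G=\sum_{j=1}^g x_j\otimes y_j\otimes z_j\in\hat A\otimes\hat B\otimes(C\oplus\hat C),
$$
where a decomposition of $G$, not necessarily shortest, is part of the data. We call $A,B,C$ the {\em fixed} spaces and $\hat A,\hat B,\hat C$ the {\em movable} spaces. A {\em placement} $f$ is a triple of surjective linear maps
$$
f_1:A\oplus\hat A\to A_1,\qquad f_2:B\oplus\hat B\to B_1,\qquad f_3:C\oplus\hat C\to C_1
$$
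onto spaces containing $A,B,C$, which restrict to the identity on $A,B,C$. We also write $f$ for $f_1\otimes f_2\otimes f_3$. The {\em residue} and the {\em excess} of the placement are
$$
Y=f(T-G),\qquad \mu=\dim A_1/A+\dim B_1/B+\dim C_1/C.
$$
A placement is {\em exact} if $Y=0$ and $\mu=0$. If $T$ does not involve $\hat C$ and $G$ does not involve $C$, then an exact placement exists precisely when $T$ is a restriction of $G$.

Let $h\geq25$ be odd and put $\epsilon_i=(-1)^{i+1}$, so that $\sum_{i=1}^h\epsilon_i=1$. Let $H$ be the vector space with generators $u_{j,i}$ for $1\leq j\leq g$, $1\leq i\leq h$, and relations $\sum_i\epsilon_iu_{j,i}=0$ for each $j$. For linear maps $f_1,f_2,f_3$ from $\hat A,\hat B,\hat C$ to $A\oplus H$, $B\oplus H$, $C\oplus H$, extended by the identity on the fixed spaces, define
\begin{equation}\label{eq:X}
X_f=f(T-G)+\sum_{j,i}\epsilon_i\,(u_{j,i}+f_1x_j)\otimes(u_{j,i}+f_2y_j)\otimes(u_{j,i}+f_3z_j).
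\end{equation}
Letting one product serve two tensors in this way goes back to Pan \cite{Pan} and Sch\"onhage \cite{Schonhage}. When we expand the sum, the terms with no $u$ cancel against $f(G)$, and the terms with exactly one $u$ add up to zero. With $\Theta_j=\sum_i\epsilon_iu_{j,i}\otimes u_{j,i}$ we get
$$
X_f=(\id\otimes\id\otimes f_3)T+\sum_{j,i}\epsilon_iu_{j,i}^{\otimes3}+\sum_j\big(f_1x_j\otimes\Theta_j+f_2y_j\otimes\Theta_j+f_3z_j\otimes\Theta_j\big),
$$
where $f_1x_j$, $f_2y_j$, $f_3z_j$ occupy the first, second and third factor respectively. This expression is affine in $(f_1,f_2,f_3)$. Let $U$, $V$, $W$ be the spaces of slices of
$$
\sum_jx_j\otimes\Theta_j,\qquad \sum_jy_j\otimes\Theta_j,\qquad T+\sum_j\Theta_j\otimes z_j
$$
by functions in $\hat A^*$, $\hat B^*$, $\hat C^*$ respectively. Then the tensors $X_f$ are exactly the completions of the instance
$$
P_h(T,G):=(X_0,U,V,W).
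$$
The construction takes direct sums of restriction problems to direct sums of instances.

A family of at least two nonzero vectors {\em splits} if it has a partition into two nonempty parts whose spans intersect in zero. We need the following form of the splitting theorem, which holds over every field.

\begin{theorem}[{Lovitz--Petrov \cite[Corollary 10]{LP}}]\label{thm:LP}
Consider $n\geq2$ nonzero pure tensors whose first, second and third factors span spaces of dimensions $d_1,d_2,d_3$. If the family does not split, then $n\geq d_1+d_2+d_3-1$.
\end{theorem}

\begin{theorem}\label{thm:restriction}
If there is an exact placement, then $\mrank P_h(T,G)\leq gh$. In any case there is a placement whose residue $Y$ and excess $\mu$ satisfy
$$
\mrank P_h(T,G)\geq gh+\rank Y-\mu-\frac{36}{h}(\rank Y+\mu).
$$
\end{theorem}
\begin{proof}
The first statement is clear from (\ref{eq:X}). For the second, let $X_f$ be a completion of least rank. Take for $A_1,B_1,C_1$ the images of $f_1,f_2,f_3$, so that $f$ is a placement. Put $R=\rank Y$. Write (\ref{eq:X}) as $X_f=Y+\sum_{\omega\in\Omega}p_\omega$, where $|\Omega|=gh$ and $p_\omega=a_\omega\otimes b_\omega\otimes c_\omega$.

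For $E\subseteq\Omega$, let $d_1(E),d_2(E),d_3(E)$ be the dimensions of the spans of the $a_\omega$, $b_\omega$, $c_\omega$ with $\omega\in E$, taken modulo $A_1,B_1,C_1$. Put
$$
\nu(E)=3|E|-d_1(E)-d_2(E)-d_3(E),\qquad X_E=Y+\sum_{\omega\in E}p_\omega.
$$
The function $\nu$ is nonnegative, and superadditive on disjoint sets. Modulo $A_1,B_1,C_1$, the factors of $p_\omega$ are $\pm u_\omega$. The vectors $u_\omega$, $\omega\in E$, satisfy at most $|E|/h$ independent relations in $H$. The dimensions of $A_1\cap H$, $B_1\cap H$, $C_1\cap H$ add up to $\mu$. Hence
\begin{equation}\label{eq:nu}
\nu(E)\leq\mu+3|E|/h.
\end{equation}

We first claim that for every $E$,
\begin{equation}\label{eq:crude}
\rank X_E\geq|E|+R-\nu(E).
\end{equation}
Choose $E_2,E_3\subseteq E$ of sizes $d_2(E),d_3(E)$ such that the $b_\omega$, $\omega\in E_2$, are independent modulo $B_1$ and the $c_\omega$, $\omega\in E_3$, are independent modulo $C_1$. If $\xi$ vanishes on $A_1$, then $X_E(\xi)=\sum_{\omega\in E}\xi(a_\omega)b_\omega\otimes c_\omega$. The coefficient vectors $(\xi(a_\omega))_{\omega\in E}$ form a space of dimension $d_1(E)$. Those supported on $E_2\cap E_3$ form a space of dimension at least
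$$
d=d_1(E)-|E|+|E_2\cap E_3|,
$$
and the matrices $b_\omega\otimes c_\omega$, $\omega\in E_2\cap E_3$, are independent. By Lemma~\ref{lem:subst}(1), a projection onto $A_1$ lowers the rank of $X_E$ by at least $d$. Next apply projections onto $B_1$ and $C_1$ that kill $b_\omega$ for $\omega\in E_2$ and $c_\omega$ for $\omega\in E_3$. We are left with $Y$ plus at most $|E|-|E_2\cup E_3|$ pure tensors. So $\rank X_E\geq d+R-|E|+|E_2\cup E_3|$, which is (\ref{eq:crude}).

Now take a shortest decomposition of $X_f$. It has at most $|\Omega|+R$ terms. Cancel its terms against equal tensors $p_\omega$ for as long as possible. We are left with a set $E$ and a decomposition of $X_E$ into $N\leq|E|+R$ terms, none of which equals a $p_\omega$ with $\omega\in E$. By (\ref{eq:crude}),
\begin{equation}\label{eq:almost}
\rank X_f=|\Omega|-|E|+N\geq gh+R-\nu(E).
\end{equation}

It remains to show that $E$ is small. Form the family consisting of the nonzero $p_\omega$ with $\omega\in E$, the $R$ terms of a shortest decomposition of $Y$, and the negatives of the $N$ remaining terms. Its sum is zero. If it splits, then each part has sum zero. By splitting repeatedly, we partition it into parts that have sum zero, have at least two members, and do not split. Consider a part that consists of the $p_\omega$ with $\omega\in E'$, of $R'$ terms of the second kind and of $N'$ terms of the third kind. We claim that
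\begin{equation}\label{eq:part}
N'+2R'+2\nu(E')\geq\tfrac32|E'|.
\end{equation}
This is trivial for $|E'|=0$. If $|E'|=1$, then $R'\geq1$ or $N'\geq2$, because equal terms were cancelled. If $|E'|\geq2$, then Theorem~\ref{thm:LP} gives $|E'|+R'+N'\geq3|E'|-\nu(E')-1$, and $2|E'|-1\geq\frac32|E'|$. This proves the claim. If $p_\omega=0$, then $\nu(\{\omega\})\geq1$, so (\ref{eq:part}) also holds with $E'=\{\omega\}$ and $N'=R'=0$.

Adding all these inequalities gives $|E|+3R+2\nu(E)\geq\frac32|E|$. By (\ref{eq:nu}), $|E|\leq6R+4\mu+12|E|/h$, and so $|E|\leq12R+8\mu$. The theorem now follows from (\ref{eq:nu}) and (\ref{eq:almost}).
\end{proof}

The rest of this section is an application that is not needed for Theorem~\ref{thm:main}. The {\em slice rank} $\srank T$ is the least sum of the dimensions of three subspaces of the factors modulo which $T$ vanishes.

\begin{theorem}\label{thm:catalyst}
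From a tensor $T\in\F^a\otimes\F^b\otimes\F^c$ one can compute a tensor $S$ such that
$$
\rank(S\oplus T)\leq\rank S+a+b+c-\srank T.
$$
\end{theorem}
\begin{proof}
Let $G$ be a copy of $T$, written as a sum of $g$ pure tensors, and choose an odd $h>36(g+a+b+c)$. Let $P=P_h(0,G)$, where the fixed spaces are zero. Then $P\oplus T=P_h(T,G)$, and this restriction problem has an exact placement. So $\mrank(P\oplus T)\leq gh$.

In any placement for $(0,G)$, the kernels of $f_1,f_2,f_3$ have total dimension $a+b+c-\mu$. Hence $\rank Y\geq\srank Y\geq\srank T-(a+b+c-\mu)$. Also $36(\rank Y+\mu)/h<1$. Theorem~\ref{thm:restriction} gives $\mrank P\geq gh+\srank T-a-b-c$. Now take $S=T_P$, and apply Theorem~\ref{thm:stable} with $Q=0$ and with $Q=T$.
\end{proof}

\begin{example}\label{ex:mm}
Let $T$ be the tensor of $n\times n$ matrix multiplication with $n\geq3$. Then $a=b=c=n^2$. We have $\srank T=n^2$ by \cite[Remark 4.9]{BCC} and $\rank T\geq2n^2+n-2$ by \cite{Blaser}. So
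$$
\rank(S\oplus T)\leq\rank S+2n^2<\rank S+\rank T.
$$
\end{example}

\section{Reduction from subspace matching to tensor restriction}\label{sec:matching}
The lower bound in Theorem~\ref{thm:restriction} allows a large residue if the excess is large too. In this section we choose tensors for which the excess is at most about $\frac23\rank Y$, and we show that a residue of small rank gives combinatorial information.

Fix integers $D\geq3$ and $a\geq1$. Let $J$ be the $a\times a$ matrix of multiplication by $t$ on $\F[t]/(t^a)$. For a tuple $\lambda=(\lambda_1,\dots,\lambda_D)$ of vectors in a space $Z$, define
$$
\Pi(\lambda)=\sum_{d=1}^D\begin{pmatrix}J^d&J^{dD}\\ J^{dD}&J^{dD^2}\end{pmatrix}\otimes\lambda_d\ \in\ \F^{2a}\otimes\F^{2a}\otimes Z.
$$
For a linear map $\zeta:Z\to\F^3$, let $\kappa$ be the linear map that sends $M\otimes z$ to the Kronecker product of the matrix $M$ with the $3\times3$ matrix of $v\mapsto\zeta(z)\wedge v$. This is the Koszul flattening behind Strassen's commutator bound \cite{Strassen83,LO}. It sends pure tensors to matrices of rank at most $2$, so $\rank\kappa(X)\leq2\rank X$ for all $X$.

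\begin{lemma}\label{lem:block}
Let $L$ be the span of $\lambda_1,\dots,\lambda_D$.
\begin{enumerate}
\item If $\xi\in Z^*$ does not vanish on $L$, then $\Pi(\lambda)(\xi)$ has corank at most $2D^3$.
\item If $\zeta(L)=\F^3$, then $\kappa(\Pi(\lambda))$ has corank at most $6D^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M(t)$ be a square matrix over $\F[t]$ with nonzero determinant. The cokernel of $M(J)$ is a quotient of the cokernel of $M(t)$, so $M(J)$ has corank at most $\deg\det M(t)$. The two matrices in the lemma have the form $M(J)$, where $M(t)$ has size $2$ or $6$ and entries of degree at most $D^3$. So it is enough to show that $M(t)$ is nonsingular.

In (1), the determinant is $p(t)p(t^{D^2})-p(t^D)^2$ with $p(t)=\sum_d\xi(\lambda_d)t^d$. The polynomial $p$ has positive degree, so the two products have different degrees.

In (2), put $p_i=\sum_dt^{dD^{i-1}}\zeta(\lambda_d)$ for $i=1,2,3$. The exponents in
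$$
\det(p_1,p_2,p_3)=\sum_{d,d',d''}\det\big(\zeta(\lambda_d),\zeta(\lambda_{d'}),\zeta(\lambda_{d''})\big)\,t^{d+d'D+d''D^2}
$$
are distinct, so $p_1,p_2,p_3$ is a basis of $\F(t)^3$. The kernel of $M(t)$ consists of the pairs $(v,w)$ with
$$
p_1\wedge v+p_2\wedge w=0,\qquad p_2\wedge v+p_3\wedge w=0.
$$
In coordinates for this basis, the first equation says $v_2=w_1$ and $v_3=w_3=0$. The second says $w_2=v_3$ and $v_1=w_1=0$. So $v=w=0$.
\end{proof}

The next lemma says that two families of subspaces nearly coincide, modulo a small subspace, if every subspace contains about equally many members of both.

\begin{lemma}\label{lem:matching}
Let $\delta>0$ and $0<\varepsilon\leq1$. Let $(L_p)$ be a family of at most $2m$ subspaces of $Z$, each of dimension at most $D$ and each with a sign $\sgn p=\pm1$. Suppose that
\begin{equation}\label{eq:discrepancy}
\Big|\sum_{p:\ L_p\subseteq M}\sgn p\Big|\leq\varepsilon m\quad\mbox{for all subspaces $M\subseteq Z$.}
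\end{equation}
Then there is a subspace $N$ with $\dim N\leq\delta m$ such that all but at most $5\sqrt\varepsilon\,(1+4D^2/\delta)^Dm$ indices can be arranged in disjoint pairs $p,p'$ with opposite signs and $L_p+N=L_{p'}+N$.
\end{lemma}
\begin{proof}
Put $\Lambda=2D/\delta$ and choose $N$ so that
$$
\Lambda\dim N+\sum_p\dim\,(L_p+N)/N
$$
is minimal. Comparison with $N=0$ gives $\dim N\leq\delta m$. Replace $Z$ by $Z/N$ and each $L_p$ by its image. Then (\ref{eq:discrepancy}) still holds. By minimality, every subspace $M$ has nonzero intersection with at most $\Lambda\dim M$ of the $L_p$.

Remove pairs of equal subspaces with opposite signs until no such pair is left. This preserves (\ref{eq:discrepancy}). Let $n_d$ be the number of remaining members of dimension at most $d$. Taking $M=0$ gives $n_0\leq\varepsilon m$.

Let $d\geq1$. Among the remaining members of dimension $d$, consider those with a most frequent sign. Let $S$ be a maximal subfamily of them whose sum $M$ is direct. Each of the members considered has nonzero intersection with $M$, so
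$$
n_d-n_{d-1}\leq2\Lambda D|S|.
$$
Keep each member of $S$ independently with probability $\sqrt\varepsilon$, and let $M'$ be the sum of the members kept. A nonzero $L_p$ lies in $M'$ with probability $\sqrt\varepsilon$ if it lies in a single member of $S$, and with probability at most $\varepsilon$ otherwise. Let $\sigma$ be the sum of the signs of the nonzero $L_p$ of the first kind. Averaging (\ref{eq:discrepancy}) over $M'$ gives
$$
\sqrt\varepsilon\,|\sigma|\leq\varepsilon m+n_0+2\varepsilon m\leq4\varepsilon m.
$$
At least $|S|$ members of dimension $d$ contribute to $\sigma$. Each of them equals a member of $S$, so they all have the same sign. Hence $|S|\leq n_{d-1}+4\sqrt\varepsilon\,m$. It follows that
$$
n_d+4\sqrt\varepsilon\,m\leq(1+2\Lambda D)(n_{d-1}+4\sqrt\varepsilon\,m),
$$
and induction on $d$ gives the bound on $n_D$.
\end{proof}

A {\em port system} consists of spaces $C,\hat C$ with bases, together with $n$ positive and $n$ negative {\em ports}. A port $p$ is a $D$-tuple $\lambda_p$ of vectors in $C\oplus\hat C$. We require that $\dim\hat C\leq2nD$, and that each port has among its entries three basis vectors of $C$ that occur in no other port. The associated restriction problem is
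$$
T=\bigoplus_{p\ \rm negative}\Pi(\lambda_p),\qquad G=\bigoplus_{p\ \rm positive}\Pi(\lambda_p).
$$
Here the sums are block diagonal in the first two factors and share the third factor. So $A,B,\hat A,\hat B$ all have dimension $2an$. Fix any decomposition of $G$ into $g$ pure tensors.

\begin{theorem}\label{thm:ports}
From $D$ and a rational number $\delta>0$ one can compute an integer $a$ with the following property. Suppose that $\F$ is infinite, that $m\geq\max\{n,1\}$, and that a port system satisfies
$$
\mrank P_{361}(T,G)\leq361g+m.
$$
Then there is a linear map $\psi$ on $C\oplus\hat C$ such that:
\begin{enumerate}
\item $\dim(C\cap\ker\psi)\leq\delta m$;
\item all but at most $\delta m$ ports can be arranged in disjoint pairs $p,p'$ of opposite signs for which $\psi(\lambda_p)$ and $\psi(\lambda_{p'})$ have the same span.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $a$ so large that $\varepsilon=54D^3/a$ satisfies $\varepsilon\leq1$ and $5\sqrt\varepsilon\,(1+4D^2/\delta)^D\leq\delta$. Theorem~\ref{thm:restriction} gives a placement $f$ such that, with $R=\rank Y$,
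\begin{equation}\label{eq:cost}
m\geq\tfrac9{10}R-\tfrac{11}{10}\mu.
\end{equation}
Put $\alpha=\dim A_1/A$ and $\beta=\dim B_1/B$. Let $L_p\subseteq C_1$ be the span of $f_3(\lambda_p)$, and let $T',G'$ be the images of $T,G$ under $\id\otimes\id\otimes f_3$.

We first bound $R$. Using the three private basis vectors of each port, choose $\zeta:C_1\to\F^3$ with $\zeta(L_p)=\F^3$ for all $p$. The matrix $\kappa(T'-G')$ is block diagonal with $2n$ blocks of size $6a$. By Lemma~\ref{lem:block}(2), its rank is at least $12an-12D^3n$. We obtain $\kappa(Y)$ from it by applying $f_1\otimes\id$ to the rows and $f_2\otimes\id$ to the columns. These maps have kernels of dimensions $3(2an-\alpha)$ and $3(2an-\beta)$. So
$$
2R\geq\rank\kappa(Y)\geq3(\alpha+\beta)-12D^3n.
$$
Hence $\mu\leq\alpha+\beta+2nD\leq\frac23R+5D^3m$. Now (\ref{eq:cost}) gives $m\geq\frac16R-\frac{11}2D^3m$, and so $R\leq34D^3m$. Put
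$$
\Delta=R+2D^3n\leq36D^3m.
$$

Next we verify (\ref{eq:discrepancy}). Compose $f_1,f_2$ with projections $A_1\to A$ and $B_1\to B$. This gives square matrices $F_1:\hat A\to A$ and $F_2:\hat B\to B$ such that
\begin{equation}\label{eq:close}
\rank\big(T'(\xi)-F_1G'(\xi)F_2^t\big)\leq R\quad\mbox{for all $\xi\in C_1^*$.}
\end{equation}
Let $n^+(\xi)$ and $n^-(\xi)$ be the numbers of positive and negative ports with $\xi(L_p)\neq0$. By Lemma~\ref{lem:block}(1), the numbers
$$
2a\,n^-(\xi)-\rank T'(\xi),\qquad 2a\,n^+(\xi)-\rank G'(\xi)
$$
both lie between $0$ and $2D^3n$. Since $\F$ is infinite, some $\xi$ vanishes on no $L_p$. For this $\xi$, (\ref{eq:close}) shows that $F_1$ and $F_2$ have corank at most $\Delta$. So for every $\xi$ the ranks of $T'(\xi)$ and $G'(\xi)$ differ by at most $R+2\Delta$, and
$$
|n^+(\xi)-n^-(\xi)|\leq\frac{3\Delta}{2a}\leq\varepsilon m.
$$
Given $M\subseteq C_1$, choose $\xi$ that vanishes on $M$ but on none of the $L_p\not\subseteq M$. There are equally many positive and negative ports, so we get (\ref{eq:discrepancy}). Take $N$ from Lemma~\ref{lem:matching}, and let $\psi$ be $f_3$ followed by the quotient map $C_1\to C_1/N$.
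\end{proof}

\section{Reduction from {\bf ST} to {\bf ARM}}\label{sec:test}
A {\em test} consists of a finite set ${\mathcal S}$, an integer $\ell\geq1$ and a family ${\mathcal A}$ of subsets of $K$. Here $K$ is the set of elements of length at most $\ell$ in the free group on ${\mathcal S}$. By an {\em action} we mean an action of this group on a nonempty finite set. A point $x$ of an action is {\em accepted} if
$$
\{w\in K\mid wx=x\}\in{\mathcal A},
$$
and {\em rejected} otherwise.

\begin{theorem}[Bowen--Chapman--Lubotzky--Vidick, Bowen--Chapman--Vidick]\label{thm:BCLV}
From a Turing machine $\TM$ one can compute a test and a rational number $\eta>0$ such that:
\begin{enumerate}
\item if $\TM$ halts, then there is an action in which all points are accepted;
\item if $\TM$ does not halt, then every action on $k$ points has at least $\eta k$ rejected points.
\end{enumerate}
\end{theorem}

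This is the combination of Theorems 7.3 and 7.4 of \cite{BCLV}, the second of which is proved in \cite{BCV}. In those papers a test is a rational probability distribution on finitely many conditions of this kind. Taking the conjunction of the conditions in its support gives the form above.

Fix a test and a number $\eta$. We will construct one port system for each way in which the neighborhood of an accepted point can be colored. Write $K^2$ and $K^3$ for the sets of elements of length at most $2\ell$ and $3\ell$. Put $q=|K^3|$ and $[q]=\{1,\dots,q\}$.

A {\em type} is a map $\theta:K^2\to[q]$ such that
\begin{enumerate}
\item[(a)] $\{w\in K\mid\theta(w)=\theta(1)\}\in{\mathcal A}$;
\item[(b)] for $u,w,w'\in K$, if $\theta(w)=\theta(w')$ then $\theta(uw)=\theta(uw')$.
\end{enumerate}
We call $\theta(1)$ the {\em color} of the type. For $c=\theta(w)$ with $w\in K$, define $\theta^c:K\to[q]$ by $\theta^c(u)=\theta(uw)$. This is well defined by (b). We have $\theta^c(1)=c$ and $\theta^{\theta(1)}=\theta|_K$. Moreover $\theta(1)\in\theta^c(K)$, as we see by taking $u=w^{-1}$.

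A {\em tag} is an ordered pair of maps $K\to[q]$. Assign to the tags distinct positive multiples of $q+3$, called their {\em weights}. Let $D$ be $q$ plus twice the largest weight.

The port system of a type $\theta$ has two ports for each $c\in\theta(K)\setminus\{\theta(1)\}$:
$$
\mbox{a positive port $(c,+)$ with tag $(\theta|_K,\theta^c)$,}\qquad
\mbox{a negative port $(c,-)$ with tag $(\theta^c,\theta|_K)$.}
$$
The bases of $C$ and $\hat C$ are as follows. There is a vector $e_c$ for each $c\in\theta(K)$. The vector $e_{\theta(1)}$ lies in $C$ and is called the {\em name}. The other $e_c$ lie in $\hat C$. In addition, a port whose tag has weight $\tau$ has its own $\tau$ {\em fixed} vectors in $C$ and its own $\tau$ {\em movable} vectors in $\hat C$. The tuple of a port with tag $(\phi,\phi')$ is
\begin{align*}
&(\mbox{fixed vectors},\ \mbox{movable vectors},\ e'_1,\dots,e'_q,\ 0,\dots,0)&&\mbox{if it is positive,}\\
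&(\mbox{movable vectors},\ \mbox{fixed vectors},\ e'_1,\dots,e'_q,\ 0,\dots,0)&&\mbox{if it is negative,}
\end{align*}
where $e'_i=e_i$ for $i\in\phi(K)\cap\phi'(K)$ and $e'_i=0$ otherwise. The ports $(c,\pm)$ contain both the name and $e_c$. In particular every basis vector of $\hat C$ occurs in a port, and the requirements for a port system are met.

Put $\delta=\eta/(9q^3)$ and take $a$ from Theorem~\ref{thm:ports}. Let $(T,G)$ be the restriction problem of this port system, with $G$ decomposed entry by entry into $g$ pure tensors. Define
$$
P_\theta=P_{361}(T,G),\qquad r_\theta=361g.
$$
Consider a finite nonempty set of {\em nodes} $v$, each with a type $\theta_v$. Then $\bigoplus_vP_{\theta_v}$ is the instance attached to the disjoint union of the port systems of the nodes. We write $(v,c,\pm)$ and $e_{v,c}$ for the ports and vectors of the node $v$, and we put $I_v=\theta_v(K)$.

\begin{lemma}\label{lem:complete}
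Suppose that all points of an action are accepted. Then the points $v$ can be given types $\theta_v$ such that $\mrank\bigoplus_vP_{\theta_v}\leq\sum_vr_{\theta_v}$.
\end{lemma}
\begin{proof}
Join two distinct points if an element of $K^3$ maps one to the other. This graph has degrees less than $q$, so it has a proper coloring $\chi$ with values in $[q]$. Then $\theta_v(w)=\chi(wv)$ is a type. For $c\in I_v$, let $v[c]$ be the unique point of color $c$ in $Kv$.

If $u=v[c]\neq v$, then $(v,c,+)$ and $(u,\chi(v),-)$ both have the tag $(\theta_v|_K,\theta_u|_K)$. Make them partners. This pairs off all ports. Let $f_3$ send the movable vectors of each port to the fixed vectors of its partner, in order, and let it send $e_{v,c}$ to the name of $v[c]$. For $i\in I_v\cap I_u$, the points $v[i]$ and $u[i]$ have the same color and differ by an element of $K^3$, so they are equal. Hence the tuples of partners have the same image under $f_3$. Let $f_1$ and $f_2$ identify the block of each positive port with the block of its partner. This placement is exact, and Theorem~\ref{thm:restriction} applies.
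\end{proof}

\begin{theorem}\label{thm:sound}
Suppose that $k$ nodes satisfy
$$
\mrank\bigoplus_vP_{\theta_v}<\sum_v(r_{\theta_v}+1).
$$
Then there is an action on the set of nodes with fewer than $\eta k$ rejected points.
\end{theorem}
\begin{proof}
Extending the field does not increase $\mrank$, so we may assume that $\F$ is infinite. Apply Theorem~\ref{thm:ports} with $m=qk$ to get a map $\psi$ and a pairing of most ports. In this proof, every vector is replaced by its image under $\psi$.

We can discard at most $\delta m$ nodes so that the names and fixed vectors of all the other nodes form a linearly independent family ${\mathcal B}$. Call a node {\em good} if it is not discarded and each of its ports has a partner at a node that is not discarded. Call it {\em bad} otherwise. Every node has at most $2q$ ports, so the number of bad nodes is at most $(2+2q)\delta m\leq4q\delta m$.

\smallskip
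{\em Step 1: partners have the same tag.} Consider a port of a good node and its partner, with weights $\tau$ and $\tau'$. Their common span contains $\tau+\tau'$ members of ${\mathcal B}$, and has dimension at most $2\min\{\tau,\tau'\}+q$. So $|\tau-\tau'|\leq q$, which forces the tags to be equal.

For a good node $v$ and $c\in I_v\setminus\{\theta_v(1)\}$, let $v[c]$ be the node that owns the partner of $(v,c,+)$. For $c=\theta_v(1)$, put $v[c]=v$. In both cases
\begin{equation}\label{eq:view}
\theta_{v[c]}|_K=\theta_v^c.
\end{equation}
In particular $v[c]$ has color $c$, so the nodes $v[c]$, $c\in I_v$, are distinct.

\smallskip
{\em Step 2: if $v$ and $u=v[c]$ are good, then $v[i]=u[i]$ for all $i\in I_v\cap I_u$.} Let $\Sigma_v$ be the span of the vectors $e_{v,i}$, $i\in I_v$, and of the fixed and movable vectors of the positive ports of $v$. It contains the span of each positive port of $v$, and therefore the span of its partner. So it contains the following members of ${\mathcal B}$:
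\begin{itemize}
\item the names of the nodes $v[i]$, $i\in I_v$;
\item the fixed vectors of the positive ports of $v$;
\item the fixed vectors of the partners of these ports.
\end{itemize}
By Step 1, this list is as long as the list of vectors that defines $\Sigma_v$. So both lists are bases of $\Sigma_v$. The same holds for $u$.

We may assume that $u\neq v$. The space $\Sigma_v\cap\Sigma_u$ is spanned by the members of ${\mathcal B}$ that appear in the lists for both $v$ and $u$. These can only be names. On the other hand, the independent vectors $e_{u,i}$, $i\in I_v\cap I_u$, are entries of the partner of $(v,c,+)$. So they lie in $\Sigma_v\cap\Sigma_u$. Hence the sets $\{v[i]\mid i\in I_v\}$ and $\{u[i]\mid i\in I_u\}$ have at least $|I_v\cap I_u|$ nodes in common. Since $v[i]$ and $u[i]$ have color $i$, this proves the claim.

\smallskip
{\em Step 3: the action.} For a good node $v$ and $w\in K$, put $w*v=v[\theta_v(w)]$. Suppose that $u=w*v$ is good too, that $s\in{\mathcal S}\cup{\mathcal S}^{-1}$, and that $sw\in K$. By (\ref{eq:view}) we have $\theta_u(s)=\theta_v(sw)$, and this color lies in $I_u\cap I_v$. So Step 2 gives
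\begin{equation}\label{eq:assoc}
s*(w*v)=(sw)*v.
\end{equation}
In particular $s^{-1}*(s*v)=v$ whenever $v$ and $s*v$ are good. So for $s\in{\mathcal S}$, the map $v\mapsto s*v$ is injective on the set of $v$ for which $v$ and $s*v$ are good. Extend it to a permutation of all nodes. This defines an action in which $sv=s*v$ for every $s\in{\mathcal S}\cup{\mathcal S}^{-1}$, whenever $v$ and $s*v$ are good.

Suppose that $v$ and all the nodes $v[c]$ are good. By (\ref{eq:assoc}) and induction on the length of $w$, we have $wv=w*v$ for all $w\in K$. So $wv=v$ if and only if $\theta_v(w)=\theta_v(1)$, and $v$ is accepted by (a). A bad node has at most $q$ negative ports, so it has the form $v[c]$ for at most $q$ good nodes $v$. The number of rejected nodes is therefore at most $(q+1)\cdot4q\delta m\leq8q^3\delta k<\eta k$.
\end{proof}

\section{Reduction from {\bf ARM} to {\bf DS} and {\bf ATR}}\label{sec:final}
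A direct power contains all of its summands equally often, while Lemma~\ref{lem:complete} needs the types in unknown proportions. We therefore let each summand withdraw at a fixed price.

Let $P=(T,U,V,W)$ be an instance and $r$ a positive integer. Write $T=\sum_{d=1}^cT_d\otimes e_d$, where $e_1,\dots,e_c$ is a basis of $C$. Add $2c+1$ new copies of $\F^r$ to both $A$ and $B$. Let $I_1,\dots,I_c,J_0,\dots,J_c$ be the identity matrices in the new diagonal blocks. Define
$$
P^{[r]}=\Big(T+\sum_{d=1}^cI_d\otimes e_d,\ U,\ V,\ W+\operatorname{span}\{J_0+J_d-I_d-T_d\mid1\leq d\leq c\}\Big).
$$

\begin{lemma}\label{lem:switch}
For every instance $Q$ we have
$$
\mrank(P^{[r]}\oplus Q)=rc+\min\{\mrank(P\oplus Q),\ r+\mrank Q\}.
$$
\end{lemma}
\begin{proof}
The completions of $P^{[r]}\oplus Q$ have the form
$$
X'=X-\sum_dT_d\otimes z_d+\sum_dI_d\otimes(e_d-z_d)+\sum_dJ_d\otimes z_d+J_0\otimes\sum_dz_d,
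$$
where $z_1,\dots,z_c\in C\oplus C_Q$ and $X$ is a completion of $P\oplus Q$ in the enlarged spaces. For the upper bound, either take all $z_d=0$, or take all $z_d=e_d$ and let $X$ be $T$ plus a completion of $Q$.

The tensor $X$ has no component whose first two factors are both new. So the slices of $X'$ by functions on the new part of $A$ span a space of dimension at least $rN$. Here $N$ is the number of nonzero vectors among the $2c+1$ vectors $e_d-z_d$, $z_d$ and $\sum_dz_d$.

If all $z_d$ are zero, then $N=c$. Apply Lemma~\ref{lem:subst}(1) to the new part of $A$, and then project away the new part of $B$. This gives $\rank X'\geq rc+\mrank(P\oplus Q)$. In general $N\geq c$. If $N=c$, then $z_d\in\{0,e_d\}$ for all $d$ and $\sum_dz_d=0$, so all $z_d$ are zero. In the remaining case we therefore have $N\geq c+1$, and Lemma~\ref{lem:subst}(2) gives $\rank X'\geq r(c+1)+\mrank Q$.
\end{proof}

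\begin{theorem}\label{thm:formula}
From instances $P_1,\dots,P_t$ and positive integers $r_1,\dots,r_t$ one can compute a tensor $T$ and an integer $\rho$ such that, for all $k\geq1$,
$$
\rank T^{\oplus k}=k\rho+\min_{0\leq k_1,\dots,k_t\leq k}\Big(\mrank\bigoplus_iP_i^{\oplus k_i}-\sum_ik_ir_i\Big).
$$
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:stable} to $P_i^{[r_i]}$. By Lemma~\ref{lem:switch} we get tensors $T_i$ and integers $s_i$ with
$$
\mrank(T_i\oplus Q)=s_i+\min\{\mrank(P_i\oplus Q),\ r_i+\mrank Q\}
$$
for all $Q$. Put $T=\bigoplus_iT_i$ and $\rho=\sum_i(s_i+r_i)$, and apply this identity to the $kt$ summands of $T^{\oplus k}$ one at a time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\TM$, compute a test and $\eta$ by Theorem~\ref{thm:BCLV}. Call an action {\em successful} if the fraction of rejected points is less than $\eta$. Such an action exists if and only if $\TM$ halts. Let $t$ be the number of types. Apply Theorem~\ref{thm:formula} to the instances $P_\theta$ and the integers $r_\theta+1$ to get $T$ and $\rho$. Taking all $k_\theta=0$ shows that $\rank T^{\oplus k}\leq k\rho$. By Theorem~\ref{thm:sound},
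\begin{equation}\label{eq:size}
\rank T^{\oplus k}<k\rho\quad\Longrightarrow\quad\mbox{there is a successful action on at most $kt$ points.}
\end{equation}
So if $\TM$ does not halt, then $\rank T^{\oplus k}=k\rho$ for all $k$.

If $\TM$ halts, take the types given by Lemma~\ref{lem:complete}. Let $k_\theta$ be the number of points of type $\theta$, and put $k=\max_\theta k_\theta$. Then
$$
\rank T^{\oplus k}\leq k\rho-\sum_\theta k_\theta\leq k(\rho-1),
$$
and so $\arank T\leq\rho-1$.

It remains to arrange that $\rank T=\rho$ in both cases. Call $\TM$ {\em exceptional} if there is a successful action on at most $t$ points. This property is decidable, and exceptional machines halt. For all other machines, (\ref{eq:size}) gives $\rank T=\rho$. Since the halting problem is undecidable, some halting machine $\TM_0$ is not exceptional. When $\TM$ is exceptional, the algorithm outputs the pair $(T,\rho)$ of $\TM_0$.
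\end{proof}

\begin{remark}
We have $\arank T^{\oplus j}=j\arank T$. So the error $\frac13$ in ATR can be replaced by any constant. It can even be replaced by $N^{1-\varepsilon}$, where $N$ is the largest dimension of the input tensor and $\varepsilon>0$ is fixed. Our proof does not exclude approximation within a constant factor.
\end{remark}

\begin{remark}
No computable function of $T$ bounds the least $k$ with $\rank T^{\oplus k}<k\rank T$, on the tensors for which such a $k$ exists. By (\ref{eq:size}), such a bound would reduce the halting problem to a finite search for a successful action.
\end{remark}

\begin{example}
Let $\F=\C$, and let $\TM$ search for a contradiction in ZFC. If ZFC is consistent, then the resulting tensor has rational entries and satisfies $\rank T^{\oplus k}=k\rho$ for all $k$. By G\"odel's second incompleteness theorem, ZFC does not even prove that $\arank T>\rho-1$.
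\end{example}

\end{document}
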